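# Space-Filling Curves with Smooth Convex Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-filling curves are the continuous counterparts of Gray codes. This paper studies curves in $\mathbb{R}^n$, $n\ge2$, that map every subinterval onto a strictly convex body with boundary of class $C^\beta$. We prove that such curves exist for every $\beta\ge1$. For $\beta\ge2n+1$, the supremum of their Hölder exponents is exactly $1/(n-1+\beta)$. The upper bound holds even if only the prefixes are constrained, so in this range two-sided intervals cost nothing in the exponent. For $1\le\beta<2n+1$ we obtain every exponent below $1/(3n)$, but do not determine the optimum. For $\beta=\infty$ we characterize the possible moduli of continuity, and we show that real-analytic boundaries are impossible. The construction moves convex walls by small increments, arranged in reflected Gray order.

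Keywords: Gray code, space-filling curve, convex body, Hölder continuity

MSC: 52A20, 26A16, 54F15

## 1 Introduction

The geometry of an ordering is reflected in the shapes of its intervals. Lexicographic intervals of integer vectors have convex hulls with compact descriptions, obtained by intersecting those of a prefix and a suffix [3, 4]. For the binary reflected Gray code, Angulo [1] gives closed forms for prefixes and suffixes, and shows that the intersection rule fails. His description of a general interval is a recursion in which the two endpoints interact.

We ask how much this interaction costs for the continuous analogue of a Gray code. A *curve* is a continuous map $f:[0,1]\to\mathbb{R}^n$, where $n\ge2$ throughout. Its intervals are the sets

$$P[a,b]:=f([a,b]),\qquad 0\le a<b\le1 .$$

Continuity takes the place of adjacency, and the Hölder exponent of $f$ measures the locality of the ordering. We call $f$ *convex* if every $P[a,b]$ is convex.

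Mihalik and Wieczorek asked whether a convex curve can fill a planar region. Pach and Rogers [5] and Vince and Wilson [8] constructed plane-filling curves with convex prefixes. Bochi and Milet [2] made the prefixes both convex and $C^\infty$. Paszkiewicz [6] then answered the question by filling every compact convex subset of the plane with a convex curve. He also asked how regular the boundaries of the sets $P[a,b]$ can be, and conjectured that the critical Hölder exponent of convex plane-filling curves is $1/4$.

For real $\beta\ge1$, a function is of class $C^\beta$ if it has continuous derivatives up to order $\lfloor\beta\rfloor$, and those of top order are locally Hölder with exponent $\beta-\lfloor\beta\rfloor$. A *$C^\beta$ body* is a compact convex set with nonempty interior whose boundary is a $C^\beta$ hypersurface containing no segment. We call a curve *$\beta$-convex* if every $P[a,b]$ is a $C^\beta$ body, and we also allow $\beta=\infty$. Let $\alpha_n(\beta)$ be the supremum of the Hölder exponents of $\beta$-convex curves in $\mathbb{R}^n$.

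Our main result is that every $C^\beta$ body is filled by a $\beta$-convex curve, and that

$$\frac1{\max\{3n,\;n-1+\beta\}}\le\alpha_n(\beta)\le\frac1{n-1+\beta}\qquad(1\le\beta<\infty).$$

The bounds coincide for $\beta\ge2n+1$. The upper bound uses only prefixes, so in this range the interaction between endpoints does not affect the exponent. We also show that $C^\infty$ boundaries are possible and real-analytic ones are not, which answers the regularity question of [6] in every dimension. The conjectured exponent $1/4$ concerns curves with no smoothness requirement, and we do not settle it.

Some ingredients have precedents. Growing a convex set by small local increments underlies [2, 5, 8]. Refining finite sequences of sets with convex consecutive unions, using alternating reversals, is the method of [6]. We add a formula that presents every interval as a sublevel set of one smooth convex function. We also refine each constraint at two speeds, depending on its age. This makes the cost of convexity add to the cost of smoothness rather than multiply it.

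Section 2 proves the obstructions, including the upper bound. Section 3 gives the recursive construction, and Section 4 bounds its size. Section 5 passes to the limit and proves the main theorems. Section 6 lists the remaining questions.

## 2 Obstructions

### 2.1 Comparison with reflected orders

Neither the classical reflected orders nor polyhedral intervals lead to convex curves.

**Example 2.1** (Peano's curve). The curve of [7] visits the nine subsquares of a square in ternary reflected Gray order. The first four form an L-shaped set, so even its prefixes are not all convex.

**Proposition 2.2** (No polyhedral intervals). *If $f$ is convex and $P[a,b]$ is an $n$-dimensional polytope, then $P[a,b]=P[0,1]$.*

*Proof.* Enlarge $[a,b]$ to a maximal interval with the same image $P$, and suppose that $b<1$. For every $t>b$, the set $P[a,t]$ contains a point $y$ beyond some facet $F$ of $P$. Then $\operatorname{conv}(F\cup\{y\})\setminus F\subseteq P[b,t]$. Hence the diameter of $P[b,t]$ is at least the smallest diameter of a facet, which contradicts continuity. So $b=1$, and likewise $a=0$. $\square$

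### 2.2 The cost of smooth prefixes

**Proposition 2.3** (Prefix bound). *Let $1\le\beta<\infty$, and let $f$ be a curve whose image has nonempty interior. Assume that all prefixes $P[0,t]$ are convex, and that those with nonempty interior have $C^\beta$ boundary. Then there is $c>0$ such that, for all small $\varepsilon$, every partition of $[0,1]$ into intervals with images of diameter at most $\varepsilon$ has at least $c\,\varepsilon^{-(n-1+\beta)}$ members.*

*In particular, $f$ is not $\alpha$-Hölder for any $\alpha>1/(n-1+\beta)$. Moreover, the boundaries cannot all be real-analytic.*

*Proof.* The volume of $P[0,t]$ is continuous in $t$. Choose $t_0$ for which it is positive and smaller than the volume of $P[0,1]$, and put the origin in the interior of $P[0,t_0]$. For $t\ge t_0$, let $\rho_t$ be the radial function of $P[0,t]$ on the unit sphere. It is of class $C^\beta$. It depends only on the volume of $P[0,t]$, and does so continuously in the uniform norm.

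Write $\beta=m+\theta$ with $m$ an integer and $0<\theta\le1$. Closed balls of the $C^{m,\theta}$ norm are closed under uniform limits. Apply Baire's theorem to the interval of volumes. It gives $t_1<t_2$ such that $P[0,t_2]$ has larger volume than $P[0,t_1]$, and the functions $\rho_t$, $t_1\le t\le t_2$, are bounded in $C^{m,\theta}$.

Let $t_1\le s<t\le t_2$ and $\operatorname{diam}P[s,t]\le\varepsilon$. Since $P[0,t]\setminus P[0,s]\subseteq P[s,t]$, the function $\rho_t-\rho_s$ vanishes outside a set of diameter $O(\varepsilon)$. Taylor's formula at a nearby point outside its support gives $\rho_t-\rho_s=O(\varepsilon^\beta)$. Therefore

$$\operatorname{vol}P[0,t]-\operatorname{vol}P[0,s]=\frac1n\int(\rho_t^n-\rho_s^n)=O(\varepsilon^{n-1+\beta}).$$

Summing over the partition induced on $[t_1,t_2]$ proves the first claim. The second follows by using $N$ equal intervals, with $\varepsilon=O(N^{-\alpha})$.

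If the boundaries were analytic, then for close $s$ and $t$ the function $\rho_t-\rho_s$ would vanish on an open set, and hence identically. The volume would then be constant on $[t_0,1]$, a contradiction. $\square$

## 3 A recursive construction

Fix a $C^\beta$ body $K$, with $1\le\beta\le\infty$. After a similarity, $K$ lies in a cube of side one and contains the origin in its interior. Let $|\cdot|_K$ be its gauge.

### 3.1 States and chains

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,-1]$, $\psi''>0$ on $(-1,\infty)$, and $\psi(0)=1$. Put $\psi(-\infty):=0$. Numbers $\mu_1,\mu_2,\ldots\in(0,1]$ will be chosen during the recursion.

A *state of level $k$* is a tuple $(U_1,V_1,\ldots,U_k,V_k)$. Each entry is either the constant $-\infty$ or a strictly convex $C^\beta$ function on $\mathbb{R}^n$. The state defines convex $C^\beta$ functions by

$$G_0:=\psi(2|\cdot|_K-2)-1,\qquad G_j:=\psi(G_{j-1}/\mu_j)+\psi(U_j)+\psi(V_j)-1. \tag{1}$$

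The *cell* of the state is $\{G_k\le0\}$. Formula (1) is a rounded intersection. If $G_j(x)\le0$, then $G_{j-1}(x)$, $U_j(x)$ and $V_j(x)$ are all nonpositive. If $U_j=V_j=-\infty$, then $\{G_j\le0\}=\{G_{j-1}\le0\}$. Also $\{G_0\le0\}=K$.

**Lemma 3.1** (Shape of a cell). *A cell is empty, a point, or a $C^\beta$ body. Its boundary is $\{G_k=0\}$.*

*Proof.* We show by induction that $G_j$ is not constant on any segment where it exceeds $-1$. For $j=0$, this holds because the boundary of $K$ contains no segment.

Suppose that $G_j$ is constant and larger than $-1$ on a segment. The three convex summands in (1) are then affine there. One of them, say $\psi(H)$, is positive on a subsegment. Since $\psi^{-1}$ is strictly concave on $(0,\infty)$ and $H$ is convex, $H$ is a constant larger than $-1$ on that subsegment. This is impossible for $U_j$ and $V_j$ by strict convexity, and for $G_{j-1}/\mu_j$ by induction.

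Thus $\{G_k=0\}$ contains no segment. If $G_k\ge0$, the cell has at most one point. Otherwise convexity gives $\nabla G_k\ne0$ on $\{G_k=0\}$, and the implicit function theorem applies. $\square$

A *chain* is a finite sequence of states of one level in which consecutive states differ in at most one entry, and the two values of that entry are pointwise comparable. A pair of consecutive states is a *transition*, and a run of consecutive states is a *range*. A chain of level $k$ is *admissible* if the following hold for every $1\le j\le k$.

**(A1)** In a range where $U_j$ is never $-\infty$, its values are totally ordered pointwise. The same holds for $V_j$.

**(A2)** Consider a transition and a point $x$ with $G_{j-1}(x)\le0$ in at least one of its two states. If $\psi(G_{j-1}(x)/\mu_j)$ changes, then $\psi(U_j(x))=\psi(V_j(x))=0$. If $\psi(U_j(x))$ changes, then $\psi(V_j(x))=0$.

Condition (A2) says that a constraint changes only where the later ones are inactive. It decouples the two ends of a range.

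**Lemma 3.2** (Interval formula). *Let $I$ be a range of an admissible chain. The entrywise minimum of its states is a state, and the cell of that state is the union of the cells in $I$. In particular, this union is convex.*

*Proof.* By (A1), the minimum of each entry over $I$ is one of its values. Let $G_j^I$ be the functions (1) of the resulting state. By monotonicity, $G_j^I\le G_j$ for every state in $I$. It suffices to prove that, if $G_j^I(x)\le0$, then some state in $I$ has $G_j(x)=G_j^I(x)$. We use induction on $j$, the case $j=0$ being trivial.

Let $a_t,b_t,c_t$ be the three $\psi$-terms of $G_j(x)$ in state $t\in I$. Since $G_{j-1}^I(x)\le0$, induction gives $\min_t a_t=\psi(G_{j-1}^I(x)/\mu_j)\le1$. We need a state that minimizes all three terms.

If $a_t$ is not constant, choose a minimizer of $a_t$ next to a change of $a_t$. There $b_t=c_t=0$ by (A2). If $a_t$ is constant but $b_t$ is not, choose a minimizer of $b_t$ next to a change of $b_t$. There $c_t=0$ by (A2). If both are constant, choose a minimizer of $c_t$. $\square$

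### 3.2 Walls and moves

Fix an integer $L\ge2$. The recursion runs in *rounds* $r=1,2,\ldots$ of $n$ *stages* each. Stage $k=(r-1)n+i$, with $1\le i\le n$, refines coordinate $i$. Put

$$\delta_r:=L^{-r}/7,\qquad z_k(x):=x_i/\delta_r .$$

A *$k$-box* is a closed axis-parallel box with sides $L^{-r}$ in coordinates $1,\ldots,i$ and sides $L^{-(r-1)}$ in the others. A $0$-box is a unit cube. Thus $z_k$ varies by $7L$ on a $(k-1)$-box and by $7$ on a $k$-box.

For a $(k-1)$-box $B=\prod_j[y_j,y_j+w_j]$, define

$$q(x):=\frac1n\sum_{j=1}^n\Big(\frac{x_j-y_j}{w_j}\Big)^2,\qquad U^u:=z_k-u-2+q,\qquad V^u:=u-z_k-2+q\quad(u\in\mathbb{Z}).$$

The families $(U^u)$ and $(V^u)$ are the *upper and lower walls over $B$*. They are *born* at stage $k$. Since $0\le q\le1$ on $B$, the following implications hold on $B$:

$$z_k\le u\Rightarrow U^u\le-1,\quad U^u\le0\Rightarrow z_k\le u+2,\quad z_k\ge u\Rightarrow V^u\le-1,\quad V^u\le0\Rightarrow z_k\ge u-2. \tag{2}$$

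A *move* replaces a value $F$ of a wall by $F-\varphi$, where $\varphi\ge0$. It carries a set $D$, called its *domain*. The *root moves* have $\varphi=1$:

- $U^u\to U^{u+1}$, with domain $B\cap\{u\le z_k\le u+3\}$;
- $V^u\to V^{u-1}$, with domain $B\cap\{u-3\le z_k\le u\}$.

A move can be *subdivided*, given a locally finite smooth partition of unity and a number $N$ of *layers*. Let $\chi_1,\ldots,\chi_m$ be the cutoffs of the partition whose supports meet $D$, and let $\chi_0$ be the sum of the others. Each layer first subtracts $\varphi\chi_0/N$. It then subtracts the functions $\varphi\chi_e/N$, $1\le e\le m$, one at a time. The index $e$ increases in odd layers and decreases in even layers, so the pairs (layer, $e$) follow a reflected Gray code.

The submove with index $e\ge1$ has domain $D\cap\operatorname{supp}\chi_e$. The submoves with index $0$ are *remainders*. They have empty domain and are not subdivided again.

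Fix a $C^\infty$ function $\chi\ge0$ with support $[0,2]$ and $\sum_{p\in\mathbb{Z}}\chi(z-p)=1$. We use integer parameters $R$, $g\ge1$, and $R_1,R_2,\ldots\ge R$. A wall born in round $r_0$ is *young* until the end of round $r_0+g$, and *old* afterwards. Starting with the stage after its birth, its moves are subdivided recursively as follows.

1. While the wall is young, subdivide at every stage $k$. Use $R$ layers and the cutoffs $\chi(z_k-p)$, ordered by $p$.
2. When the wall is old, subdivide only at the first stage of each round $r$. Use $R_r$ layers and the cutoffs $\prod_j\chi(x_j/\delta_r-p_j)$, ordered lexicographically.

After stage $k$, every domain lies in a $k$-box. The subdivisions depend only on the wall, and not on where a move occurs in a chain. Hence all the values of one wall, including the intermediate ones, are totally ordered. Each has the form $U^u-\Phi$ or $V^u-\Phi$, with $0\le\Phi\le1$.

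**Lemma 3.3** (Regularity of walls). *There is an integer $C_n$ such that, with $R:=C_nL^2$, the following hold for every wall.*

*(i) Every value $F$ satisfies $\partial_v^2F\ge\|v\|^2/n$ for all $v\in\mathbb{R}^n$, where $\|v\|:=\max_j|v_j|/w_j$.*

*(ii) If $\gamma>2$ is not an integer and $R_r\ge2L^\gamma$ for all large $r$, then the functions $\Phi$ are bounded in $C^\gamma(\mathbb{R}^n)$.*

*Proof.* Number the successive subdivisions of the wall by $l=1,2,\ldots$. Suppose that subdivision $l$ occurs in round $r$ and involves coordinate $j$. We claim that $w_j/\delta_r\le7L^l$.

For $l=1$, the coordinate $j$ cyclically follows the one refined at the birth of the wall, and equality holds. In general $w_j/\delta_r\le7L^{r-r_0+1}$, so for $l\ge2$ it suffices to show that $l\ge r-r_0+1$. This is clear if $r\le r_0+1$. Otherwise it holds because round $r_0+1$ contains $n\ge2$ subdivisions, and each later round contains at least one.

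Only boundedly many cutoffs are nonzero near any point. So for each $m$ there is a constant $c_m$, depending only on $m$, $n$ and $\chi$, with the following property. Every sum $\sigma$ of distinct cutoffs of subdivision $l$ satisfies

$$|\partial_v^j\sigma|\le(c_mL^l\|v\|)^j\qquad(0\le j\le m).$$

Consider a product of one such function from each of the subdivisions $1,\ldots,l$. By Leibniz's rule and $L+\cdots+L^l\le2L^l$, its $m$th derivative along $v$ is at most $(2c_mL^l\|v\|)^m$ in absolute value.

Let $N_l$ be the number of layers of subdivision $l$, and put $h_l:=(N_1\cdots N_l)^{-1}$. Following the nested moves that lead to a given value, we obtain a finite sum

$$\Phi=\sum_{l\ge1}\varphi_{l-1}\frac{a_l+\sigma_l}{N_l},\qquad\varphi_0=1,\quad\varphi_l=h_l\,\chi^{(1)}\cdots\chi^{(l)}.$$

Here $0\le a_l<N_l$ counts completed layers, $\chi^{(l)}$ is a cutoff of subdivision $l$, and $\sigma_l$ is a sum of distinct such cutoffs. Since $\varphi_0$ is constant and $h_l\le R^{-l}$,

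$$|\partial_v^2\Phi|\le2\sum_{l\ge1}h_l(2c_2L^l\|v\|)^2\le\frac{8c_2^2}{C_n-1}\|v\|^2 .$$

Take $C_n\ge8nc_2^2+1$. Since $\partial_v^2q\ge2\|v\|^2/n$, statement (i) follows.

For every $m$, the $l$th term of $\Phi$ has $C^m$ norm $O(h_{l-1}L^{ml})$. By interpolation, its $C^\gamma$ norm is $O(h_{l-1}L^{\gamma l})$. Under the hypothesis of (ii), $N_l\ge2L^\gamma$ for all large $l$, so these bounds are summable. $\square$

### 3.3 The recursion

Consider a transition of level $k$, and let $G,G'$ be the functions $G_k$ of its two states. Its *active set* is

$$\{x:G(x)\ne G'(x),\ \min\{G(x),G'(x)\}\le0\}.$$

The transition is *silent* if, for some $\mu>0$, both $G$ and $G'$ are at most $-\mu$ on the active set. A silent transition does not change the cell.

We construct chains $\mathcal{C}_k$ of level $k$ in which some transitions are designated as *steps* and all the others are silent. The *piece* $P_S$ of a step $S$ is the larger of its two cells. The chain $\mathcal{C}_0$ consists of two copies of the empty tuple. It has one step, with piece $K$.

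**Proposition 3.4** (Refinement). *There are numbers $\mu_k$ and admissible chains $\mathcal{C}_k$, $k\ge1$, with the following properties.*

*(i) Every piece of $\mathcal{C}_k$ lies in a $k$-box.*

*(ii) Every step performs, forward or backward, one move of a wall, as subdivided through stage $k$. Whenever $U_j$ or $V_j$ is a value of a wall over $B$, we have $\{G_{j-1}\le0\}\subseteq B$.*

*(iii) The chain $\mathcal{C}_k$ arises from $\mathcal{C}_{k-1}$ by replacing each step $S$ with a range, called its block. In the block, the earlier entries move monotonically between their values in the two states of $S$. The block contains a state with $U_k=-\infty$, a state with $V_k=-\infty$, and at least one step.*

*(iv) Call the steps in the block of $S$ its children. Then $P_S$ is the union of the pieces of its children.*

*Proof.* Assume that $\mathcal{C}_{k-1}$ has been constructed, and let stage $k$ belong to round $r$.

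*Subdivision.* Subdivide the steps of $\mathcal{C}_{k-1}$ according to Section 3.2. This preserves (A1), because the values of a wall are totally ordered. It preserves (A2) and the inclusion in (ii), because each change is split into monotone parts.

The active set of a transition that performs a move lies in the domain of that move. To see this, let the move change $U_j$ and descend from the root move $U^u\to U^{u+1}$. At an active point $x$, one of the two states has $G_j(x)\le0$. Hence $x\in B$ and $U^{u+1}(x)\le0$. Moreover, $\psi(U_j(x))$ changes, so $U^u(x)>-1$ and $\varphi(x)>0$. By (2), $u\le z_j(x)\le u+3$. Since $\varphi(x)>0$, the point $x$ also lies in the supports of all the cutoffs defining the move. Lower walls are symmetric.

In particular, remainders are silent. We define the *substeps* of a step $S$ as follows.

- If the wall of $S$ is young, they are all its submoves other than remainders.
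- If the wall is old and stage $k$ is not the first of its round, the only substep is $S$ itself.
- If the wall is old and stage $k$ is the first of its round, consider each layer. Let $H\ge H'$ be the functions $G_{k-1}$ at the two ends of the layer. Its substeps are the submoves, other than the remainder, whose cutoff has a support meeting the *shell* $\{H\ge0\ge H'\}$.

In the last case, the omitted submoves are silent. Indeed, if the support $Q$ misses the shell, the active set lies in the compact set $Q\cap\{H'\le0\}$, on which $H<0$. The step of $\mathcal{C}_0$ is itself silent and has no substeps.

Choose $\mu_k\in(0,1]$ small enough to serve as $\mu$ for all the finitely many transitions that are not substeps.

*Boxes.* For each step $S$, choose a $(k-1)$-box $B_S\supseteq P_S$ so that the boxes of consecutive steps intersect. This is possible because, by Lemma 3.2, successive nonempty pieces have a convex union and therefore meet. An empty piece receives the box of the preceding nonempty piece, or of the first nonempty piece if none precedes it.

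Let $[p_S^-,p_S^+]$ be the smallest interval with integer ends containing $z_k(B_S)$. Its length is at most $7L+1$.

*Positions.* The new entries are *at position $p$* if $(U_k,V_k)=(U^{p+2},V^p)$, for the walls currently in use. To go from $p$ to $p+1$, first change $U^{p+2}$ to $U^{p+3}$, and then change $V^p$ to $V^{p+1}$. To go back, reverse this. Both transitions are root moves, and we designate them as steps.

The domain of each substep lies in a slab $\{p\le z_k\le p+2\}$, where the integer $p$ is given by its most recent cutoff. Replace $p$ by the nearest integer in $[p_S^-,p_S^+]$, and call this the position of the substep. The corresponding slab still contains the part of the domain that lies in $B_S$.

The block of $S$ has three phases.

1. Using the walls left by the previous block, go to position $p_S^+$. Replace $U_k$ by $-\infty$, and then by the value at this position of the upper wall over $B_S$.
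2. Go to position $p_S^-$. Replace $V_k$ by $-\infty$, and then by the value at this position of the lower wall over $B_S$.
3. Run through the subdivision of $S$, going to the position of each substep just before performing it. Designate the substeps as steps.

The first block starts at position $p_S^+$ with its own walls. Silent transitions between blocks are copied, with $U_k$ and $V_k$ unchanged.

*Verification.* During phases 1 and 2, the set $\{G_{k-1}\le0\}$ is the first cell of $S$. It equals the last cell of the previous step, so it lies in both boxes. During phase 3 it lies in $B_S$. This proves (ii), and (iii) holds by construction.

By (2), a wall that is replaced by $-\infty$, or that replaces $-\infty$, is at most $-1$ on $\{G_{k-1}\le0\}$. These transitions therefore have empty active sets. By the choice of $\mu_k$, so do all inherited transitions other than substeps. Hence every transition that is not a step is silent.

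Each cell lies in $B_S$. By (2), it also lies in a slab $\{p-2\le z_k\le p+5\}$. This includes the states with an entry $-\infty$, which have the same cells as their neighbors. Thus (i) holds.

Conditions (A1) and (A2) are unaffected for $j<k$. For $j=k$, condition (A1) holds because an entry passes from one wall to another only through $-\infty$. To check (A2), let $G_{k-1}(x)\le0$ in one state of a transition.

If $\psi(G_{k-1}(x)/\mu_k)$ changes, then the transition is a substep and $x$ is active for it. So $x\in B_S$ and $p\le z_k(x)\le p+2$, where $p$ is the current position. By (2), both $U_k(x)$ and $V_k(x)$ are at most $-1$.

If $\psi(U_k(x))$ changes, then $U_k$ passes between $U^{p+2}$ and $U^{p+3}$ while $V_k=V^p$. Then $U^{p+2}(x)>-1$, so (2) gives $z_k(x)>p+2$ and $V_k(x)\le-1$. Hence $\mathcal{C}_k$ is admissible.

Finally, apply Lemma 3.2 to the block of $S$. The minima of $U_k$ and $V_k$ are $-\infty$, so the cells of the block have union $P_S$. Since silent transitions do not change the cell, (iv) follows. $\square$

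## 4 The size of the recursion

We now count steps. Constants implicit in $O(\cdot)$ depend only on $n$ and the fixed cutoff $\chi$. Put

$$A:=3R(7L+3)+8(7L+1)=O(L^3).$$

**Lemma 4.1** (Children of a step). *There is a number $M_r=O(R_rL^{n-1})$, with $M_r\ge1$, such that the following holds. At the first stage of round $r$, a step of an old wall has at most $M_r$ substeps and at most $M_rA$ children. In every other case, a step has at most $A$ children.*

*Proof.* Consecutive boxes intersect, so phases 1 and 2 use at most $3(7L+1)$ changes of position. Reaching a substep takes at most $7L+1$ further changes. Each change consists of two steps. Therefore a step with $m$ substeps has at most $\max\{m,1\}\,(1+8(7L+1))\le\max\{m,1\}\,A$ children.

For a young wall, the domain lies in a $(k-1)$-box, so there are at most $R(7L+3)$ substeps. Because of the reflected order, the positions of consecutive substeps differ by at most one. This gives at most $A$ children.

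It remains to count the substeps of an old step $S$ at the start of round $r$. The piece $P_S$ lies in a cube of side $7L\delta_r$. The supports of the cutoffs are cubes of side $2\delta_r$ on the grid $\delta_r\mathbb{Z}^n$. Thus $O(L^n)$ supports meet $P_S$. The boundary of any convex subset of $P_S$ meets only $O(L^{n-1})$ supports, as one sees by comparing volumes with its $2\sqrt n\,\delta_r$-neighborhood.

Suppose that a support meets the shell of a layer. If it meets $\{H=0\}$ or $\{H'=0\}$, then by Lemma 3.1 it is one of $O(L^{n-1})$ supports for that layer. Otherwise, by connectedness, $H>0>H'$ on the whole support. For a given support, this happens in at most one layer. The number of substeps is therefore $O(R_rL^{n-1}+L^n)=O(R_rL^{n-1})$. $\square$

An old step may have $M_rA^n$ descendants after one round, which is the product of the costs of smoothness and convexity. The next proposition shows that only the larger of the two factors governs the growth, provided that walls stay young long enough.

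**Proposition 4.2** (Number of steps). *Choose $g$ with $2^g\ge A^n$, and put $\Lambda_r:=2\max\{A^n,M_r\}$. Then $\mathcal{C}_{rn}$ has at most $2^g\Lambda_1\cdots\Lambda_r$ steps.*

*Proof.* At the end of round $r$, give a step whose wall was born in round $r_0$ the weight $\min\{1,2^{r-r_0-g}\}$. The steps of weight one are exactly those that will be old in the next round. Give the initial step weight one. We show that round $r$ multiplies the total weight by at most $\Lambda_r$.

A young step, or the initial step, has at most $A^n$ descendants at the end of the round. Each belongs to the same wall or to a newborn wall. So each has at most twice the weight of the original step.

An old step has at most $M_r$ descendants belonging to its own wall, each of weight one. It has at most $M_rA^n$ other descendants, each of weight $2^{-g}$. The total weight of its descendants is at most $2M_r$.

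Since every weight is at least $2^{-g}$, the bound follows. $\square$

## 5 Smooth convex curves

### 5.1 Passing to the limit

**Proposition 5.1** (Limit curve). *For finite $\beta$, assume that there is a noninteger $\gamma>\max\{\beta,2\}$ with $R_r\ge2L^\gamma$ for all large $r$. For $\beta=\infty$, assume that $R_r\to\infty$. Then there is a $\beta$-convex curve $f$ onto $K$ such that, for all $r\ge0$,*

$$|s-t|\le T_r:=2^{-g-1}\prod_{j=1}^r(2\Lambda_j)^{-1}\quad\Longrightarrow\quad\|f(s)-f(t)\|_\infty\le2L^{-r}. \tag{3}$$

*Proof.* Call a step *solid* if its piece has nonempty interior. A convex body that is a finite union of closed sets is the union of those with nonempty interior. Hence the piece of a solid step is the union of the pieces of its solid children. Likewise, by Lemma 3.2, any run of successive solid pieces has a convex union. In particular, successive solid pieces intersect.

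*The curve.* Assign the interval $[0,1]$ to the initial step. Recursively, divide the interval $J_S$ of a solid step equally among its solid children, in order. The diameters of the pieces tend to zero, so every solid step eventually has at least two solid descendants. Hence the maximal length of the intervals also tends to zero.

For $t\in[0,1]$, choose one step of each level so that the intervals $J_S$ are nested and contain $t$. Let $f(t)$ be the common point of their pieces. Since successive solid pieces intersect, $f$ is well defined and continuous. Every point of $P_S$ lies in a nested sequence of solid pieces, so $f(J_S)=P_S$. In particular, $f$ maps onto $K$.

*Smoothness.* Fix $a<b$, and choose a solid step $S$ of some level $k_0$ with $J_S\subset(a,b)$. For $k\ge k_0$, let $I_k$ be the shortest range of $\mathcal{C}_k$ containing all solid steps whose intervals meet $[a,b]$. Let $X_k$ be the union of its cells. Then $X_k$ is the image of the union of those intervals, so $P[a,b]=\bigcap_kX_k$.

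The range $I_k$ contains all the states that arise from $S$. By Proposition 3.4(iii), the minima of $U_j$ and $V_j$ over $I_k$ are $-\infty$ for $k_0<j\le k$. By Lemma 3.2, $X_k$ is therefore the cell of a state of the fixed level $k_0$. Its entries are the minima over $I_k$ of $U_1,V_1,\ldots,U_{k_0},V_{k_0}$.

By Proposition 3.4(iii) again, each of these entries is nondecreasing in $k$. Either it is always $-\infty$, or from some point on it is a value $U^u-\Phi$ or $V^u-\Phi$ of a single wall, with $u$ in a finite set. In the second case, Lemma 3.3 and the Arzelà–Ascoli theorem show that it converges to a strictly convex $C^\beta$ function.

The limits form a state of level $k_0$. Since the convergence is monotone, its cell is $\bigcap_kX_k=P[a,b]$. This cell contains $P_S$, so it is a $C^\beta$ body by Lemma 3.1.

*The modulus.* Let $\theta_r$ be the increasing piecewise linear bijection of $[0,1]$ that gives equal lengths to all the intervals of level $rn$. Reparametrize $f$ by the homeomorphism $\tau:=\sum_{r\ge0}2^{-r-1}\theta_r$, that is, replace $f$ by $f\circ\tau^{-1}$. By Proposition 4.2, every interval of level $rn$ now has length at least $T_r$. Its image lies in a cube of side $L^{-r}$. Two times at distance at most $T_r$ lie in the same interval or in adjacent ones, which gives (3). $\square$

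### 5.2 Finite smoothness

**Theorem 5.2** (Optimal exponent). *Let $n\ge2$ and $1\le\beta<\infty$, and let $K\subset\mathbb{R}^n$ be a $C^\beta$ body. For every*

$$0<\alpha<\frac1{\max\{3n,\;n-1+\beta\}}$$

*there is an $\alpha$-Hölder $\beta$-convex curve onto $K$. No $\beta$-convex curve is $\alpha$-Hölder for any $\alpha>1/(n-1+\beta)$. In particular,*

$$\alpha_n(\beta)=\frac1{n-1+\beta}\qquad\text{for all }\beta\ge2n+1 .$$

*Proof.* The negative statement follows from Proposition 2.3.

For existence, choose a noninteger $\gamma>\max\{\beta,2\}$ such that $\kappa:=\max\{3n,n-1+\gamma\}$ satisfies $\alpha\kappa<1$. Set $R_r:=\max\{R,\lceil2L^\gamma\rceil\}$ for all $r$. Then $\Lambda_r=\Lambda$ does not depend on $r$, and $\Lambda=O(L^\kappa)$. Take $L$ so large that $(2\Lambda)^\alpha\le L$, and let $f$ be the curve of Proposition 5.1. If $T_{r+1}<|s-t|\le T_r$, then (3) gives

$$\|f(s)-f(t)\|_\infty\le2(2\Lambda)^{-\alpha r}\le C|s-t|^\alpha ,$$

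with $C$ independent of $r$. The case $|s-t|>T_0$ follows because $f$ is bounded. $\square$

### 5.3 Infinite smoothness

By Proposition 2.3, an $\infty$-convex curve cannot be Hölder continuous. This is essentially the only restriction on its modulus of continuity.

**Theorem 5.3** (Infinitely smooth intervals). *Let $K\subset\mathbb{R}^n$, $n\ge2$, be a $C^\infty$ body, and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. There is an $\infty$-convex curve onto $K$ with $\|f(s)-f(t)\|=O(\omega(|s-t|))$ if and only if*

$$\lim_{t\to0}\omega(t)/t^\alpha=\infty\qquad\text{for every }\alpha>0. \tag{4}$$

*No curve maps all its intervals onto convex bodies with real-analytic boundaries.*

*Proof.* Suppose that (4) fails. Then $\omega(t_j)=O(t_j^\alpha)$ for some $\alpha>0$ and some sequence $t_j\to0$. A curve with modulus $O(\omega)$ has partitions into $\lceil1/t_j\rceil$ intervals whose images have diameter $O(t_j^\alpha)$. This contradicts Proposition 2.3 for any $\beta$ with $\alpha(n-1+\beta)>1$. The same proposition excludes analytic boundaries.

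Now assume (4), and take $L=2$. If the sequence $(R_r)$ is nondecreasing, then $T_{r+1}\ge(CR_{r+1})^{-(r+1)}$ for a constant $C$ that does not depend on the sequence. For each fixed $D$, condition (4) gives $\omega((CD)^{-(r+1)})\ge2^{-r}$ for all large $r$. We may therefore let $R_r$ increase to infinity so slowly that $\omega(T_{r+1})\ge2^{-r}$ for all large $r$.

Let $f$ be the curve of Proposition 5.1. For large $r$ and $T_{r+1}<|s-t|\le T_r$, implication (3) gives $\|f(s)-f(t)\|_\infty\le2\omega(|s-t|)$. Larger values of $|s-t|$ affect only the constant. $\square$

## 6 Closing remarks

Every $C^\beta$ body can be traversed so that all the intervals are again $C^\beta$ bodies. For $\beta\ge2n+1$, the critical Hölder exponent is already determined by the prefixes. Lemma 3.2 removes the interaction between the two endpoints of an interval, and Proposition 4.2 shows that the extra motion needed to do so does not increase the growth exponent.

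Two questions remain. First, we do not know whether the exponent $1/(n-1+\beta)$ is itself attained. Second, the bounds of Theorem 5.2 do not meet for $\beta<2n+1$. There the size of our construction is governed by the young walls, which cost $O(L^3)$ per stage, and we do not know how much of this cost is necessary. Paszkiewicz's conjecture, which concerns planar convex curves with no smoothness requirement, also lies outside the range settled here.
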